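\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\title{Joint Rarity in a Universal Mixture without the Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor within KL divergence $\eta$ of a universal causal mixture can have excess prediction error of order $\kappa\eta\,2^{K(\mu)}$ on infinitely many computable environments $\mu$, where $\kappa$ measures how poorly training covers the deployed policy. The known proof of this theorem of Suwandi rests on the coding theorem of algorithmic information theory. We prove the same statement directly from the universality of the reference machine. Each computation that prints a codeword is sent to a longer codeword that spells out the computation. This injection compares the tails of two series, and the comparison yields the required environments. The remaining estimates are a pointwise bound on a likelihood ratio and a telescoping sum. Computable predictors attain the same bound.
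\end{abstract}

\section{Introduction}
Log-loss training constrains a predictor where data are plentiful, but the agent that uses the predictor may operate elsewhere. Its environment may have little prior mass, and its actions may have been rare during data collection. The main theorem of \citet[Theorem~2]{suwandi2026} shows that these two handicaps multiply within a single universal mixture and for a single pair of policies. It extends a lower bound of \citet[Theorem~3]{liteng2026} for passive prediction. This paper asks how much algorithmic information theory the result needs.

\paragraph{From pointwise bounds to tail bounds.}
The difficulty is to find infinitely many percept strings $y$ whose probability under the whole mixture is at most a constant times the prior mass of one environment, the one that prints $y$ and then zeros. The obstacle is that many long programs could together make $y$ probable. The known proof invokes the coding theorem, which merges all of them into one short description.

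We avoid merging them. Each computation that prints $y$ is assigned its own longer string, which records the program and the random bits used. The computation is already a description of that string, so no code has to be constructed. Mass thus moves from the mixture to individual deterministic environments, always toward longer strings, and loses only a constant factor. This proves the desired inequality for every tail sum, and hence for infinitely many terms.

\paragraph{Contributions.}
We keep the mixture, the policies, the quantifiers, and the form of the constant in Suwandi's theorem. The proof changes in two places.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{An injection replaces the coding theorem} (Section~\ref{sec:tail}). Lemma~\ref{lem:tail} finds the target environments by one chain of three inequalities. It needs no lower semicomputable semimeasure, no dovetailing, no allocation of codewords, and no incompressible strings. This is the main simplification.
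\item \emph{The error estimates are direct} (Section~\ref{sec:lower}). The target follows a single path, along which the error of the mixture telescopes. The proof of Theorem~\ref{thm:main} therefore needs neither Pinsker's inequality, nor the KL chain rule, nor the general Bayesian error bound derived from them.
\end{enumerate}
Corollary~\ref{cor:computable} then gives computable predictors with no loss in the constant.

\subsection{Related work}
\paragraph{Lower bounds for approximate mixtures.}
The prefix code $\cC$ below, the deterministic targets, and the idea of predicting a fair coin for many rounds after a rare prefix are due to \citet{liteng2026}. The two policies, the interactive form of the construction, the coverage calculation, and the passage to rational tables are due to \citet{suwandi2026}. We reuse these constructions and prove every property of them that we need. Our telescoping estimate is a variant of the classical error bound for deterministic sequences \citep{hutter2005}.

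\paragraph{The coding theorem and Solovay functions.}
The coding theorem states that every lower semicomputable $T\ge0$ with $\sum_yT(y)\le1$ satisfies $T(y)=O(2^{-K(y)})$, where $K(y)$ is prefix complexity \citep{levin1974,chaitin1975,livitanyi2008}. Its standard proof approximates $T$ from below and allocates prefix-free descriptions online as the approximations grow. Our substitute borrows two ideas from the study of computable upper bounds on $K$ that are tight infinitely often. The first is Solovay's observation that a string recording a program together with its output is described by that program; see \citet[Theorem~2.3]{bienvenudowney2009}. The second is the link between infinitely-often tightness and tails of series, used by \citet[Theorem~2.5]{bienvenudowney2009} and \citet[Sections~6--7]{bienvenushen2011}. Those works use the coding theorem or its allocation lemma freely. Here the two ideas take its place.

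\section{Finite-horizon setup}\label{sec:setup}
We use the definitions of \citet{suwandi2026}. In each of $H$ rounds, an action from a finite alphabet is followed by a percept in $\{0,1\}$. The action alphabet contains two distinct symbols $s$ and $r$. A causal model $M$ specifies a probability vector $M(\cdot\mid h,a)$ on percepts for every history $h$ and action $a$. A policy $\pi$ specifies a probability vector $\pi(\cdot\mid h)$ on actions. Together they generate a law $P_M^\pi$ on trajectories of $H$ rounds.

Let $M(h)$ be the product of the probabilities that $M$ gives to the percepts of $h$. Let $\pi[h,a]$ be the product of the probabilities that $\pi$ gives to the actions of $h$ and then to $a$. The pair $(h,a)$ is visited with probability $d_M^\pi(h,a)=M(h)\,\pi[h,a]$. For a reference model $\xi$, an environment $\mu$, a deployment policy $\pi$, and a behavior policy $\beta$, define
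\begin{gather*}
S_H^\pi(\mu,M)=\sum_{h,a}d_\mu^\pi(h,a)\norm{\mu(\cdot\mid h,a)-M(\cdot\mid h,a)}^2,\\
\kappa_\pi=\max_{h,a}\frac{d_\xi^\pi(h,a)}{d_\xi^\beta(h,a)},
\qquad
\Gamma(\mu,\pi;\beta)=\max_{h,a}\frac{d_\mu^\pi(h,a)}{d_\xi^\beta(h,a)}.
\end{gather*}
Here $h$ ranges over histories of fewer than $H$ rounds, $0/0=0$, and $x/0=\infty$ for $x>0$. KL divergence is measured in bits.

\paragraph{The universal mixture.}
Let $U$ be a universal machine that takes a self-delimiting program, reads fair random bits one at a time, and answers actions with percepts. Let $\cM_U$ be the set of distinct environment laws sampled by programs that, on every action sequence, almost surely answer every action. With $K(\nu)$ the length of a shortest program for $\nu$, put
\[
Z_U=\sum_{\nu\in\cM_U}2^{-K(\nu)}\le1,\qquad
w_\nu=\frac{2^{-K(\nu)}}{Z_U},\qquad
\xi(h)=\sum_{\nu\in\cM_U}w_\nu\,\nu(h).
\]
From now on the reference model is this mixture, with conditionals $\xi(e\mid h,a)=\xi(hae)/\xi(h)$. They lie strictly between $0$ and $1$, because $\cM_U$ contains the fair coin. By definition,
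\begin{equation}
\xi(h)\ge w_\mu\,\mu(h)\qquad(\mu\in\cM_U).\label{eq:dom}
\end{equation}

For a binary string $y$, let $\mu_y\in\cM_U$ print $y000\cdots$ whatever the actions are. We use the universality of $U$ in the following form. If $V$ is a partial computable map on binary strings with prefix-free domain, then there is $c_V\ge0$ such that
\begin{equation}
K(\mu_{V(z)})\le|z|+c_V\qquad(z\in\operatorname{dom}V).\label{eq:univ}
\end{equation}
The program is a fixed interpreter, which evaluates $V$ and prints the result and then zeros, followed by $z$. Step~2 of Suwandi's proof uses the same property, written as $K(\mu_y)\le K(y)+O(1)$.

\paragraph{The code and the policies.}
Write $\langle x\rangle=1^{|x|}0x$, and let $\cC$ be the set of words $\langle x\rangle$ with $x$ a nonempty binary string. This set is decidable and prefix-free. In particular, the environments $\mu_y$ with $y\in\cC$ are distinct.

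Both $\pi_{\cC}$ and $\beta_\epsilon$ play $s$ until the percepts received form a word of $\cC$. Then $\pi_{\cC}$ switches to $r$ permanently. At the same moment $\beta_\epsilon$ switches to $r$ permanently with probability $\epsilon$, and otherwise it never switches.

\section{Joint rarity by comparison of tails}

\subsection{Sending each run to its own codeword}\label{sec:tail}
For $y\in\cC$, let $q(y)=\xi(h)$, where $h$ is the history with actions $s^{|y|}$ and percepts $y$, and abbreviate $w(y)=w_{\mu_y}$. Since these environments are distinct, $\sum_{y\in\cC}w(y)\le1$.

\begin{lemma}[Tail comparison]\label{lem:tail}
There is a constant $C_U\ge1$, depending only on $U$, such that for every $n$,
\begin{equation}
\sum_{y\in\cC,\ |y|\ge n}q(y)\ \le\ C_U\sum_{y\in\cC,\ |y|\ge n}w(y).\label{eq:tail}
\end{equation}
Consequently, $q(y)\le C_U\,w(y)$ for infinitely many $y\in\cC$.
\end{lemma}
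\begin{proof}
Start $U$ on a program $p$ and supply the action $s$ in every round. If the percepts come to form a word of $\cC$, and $u$ is the string of random bits read up to that moment, call $z=pu$ a \emph{run} and denote the word by $y(z)$. The runs form a prefix-free set, because $p$ is self-delimiting and the computation determines where $u$ ends. On this set define
\[
V(z)=\langle\, y(z)\,z\,\rangle .
\]
Simulating $U$ computes $V$, so \eqref{eq:univ} applies. Put $C_U=2^{c_V}$. The word $V(z)$ belongs to $\cC$ and is longer than $y(z)$. Moreover, $V$ is injective: deleting from $y(z)z$ its unique prefix in $\cC$ leaves $z$.

The probability that the output of $p$ begins with $y\in\cC$ is the sum of $2^{-|u|}$ over the runs $pu$ with $y(pu)=y$. Represent each environment in the mixture by one shortest program $p$, so that its weight is $2^{-|p|}/Z_U$. Then
\[
\sum_{y\in\cC,\ |y|\ge n}q(y)
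\ \le\sum_{z:\ |y(z)|\ge n}\frac{2^{-|z|}}{Z_U}
\ \le\ C_U\sum_{z:\ |y(z)|\ge n}w(V(z))
\ \le\ C_U\sum_{y\in\cC,\ |y|\ge n}w(y).
\]
The first inequality adds the runs of all other programs, and the second is \eqref{eq:univ}. The third holds because the $V(z)$ in the sum are distinct words of $\cC$ of length at least $n$.

The right side of \eqref{eq:tail} is finite, so $q(y)>C_U\,w(y)$ cannot hold for every word of length at least $n$. As $n$ is arbitrary, the last claim follows.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
\begin{theorem}[Joint rarity; {\citealp[Theorem~2]{suwandi2026}}]\label{thm:main}
There is a constant $C_U\ge1$, depending only on $U$, for which the following holds. Let $\epsilon\in(0,1]$ and $\eta>0$, and take $\pi=\pi_{\cC}$ and $\beta=\beta_\epsilon$. For infinitely many distinct $\mu\in\cM_U$, there are a horizon $H$ and a normalized causal model $\rho$ such that $\KL(P_\xi^\beta\Vert P_\rho^\beta)\le\eta$, $\kappa_\pi=1/\epsilon$, and
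\begin{equation}
S_H^\pi(\mu,\rho)-S_H^\pi(\mu,\xi)
\ \ge\ \frac{\kappa_\pi\eta}{4C_U\,w_\mu}
\ =\ \frac{Z_U}{4C_U}\,\kappa_\pi\eta\,2^{K(\mu)}
\ \ge\ \frac{\Gamma(\mu,\pi;\beta)\,\eta}{4C_U}.\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1. Target and model.} Take $C_U$ from Lemma~\ref{lem:tail}. The weights $w(y)$ are summable, so infinitely many $y\in\cC$ satisfy both
\[
q(y)\le C_U\,w(y)
\qquad\text{and}\qquad
B:=\frac{\eta}{\epsilon\,C_U\,w(y)}\ge8C_U.
\]
Fix such a word, and set $\mu=\mu_y$, $N=\lfloor B\rfloor$, and $H=|y|+N$. For $0\le\ell\le N$, let $h_\ell$ be the history with actions $s^{|y|}r^\ell$ and percepts $y0^\ell$. No proper prefix of $y$ is in $\cC$, so $\mu$ and $\pi$ generate these histories with probability one. Let $\rho$ predict a fair coin at the $N$ pairs $(h_\ell,r)$ with $\ell<N$, and let it equal $\xi$ elsewhere.

\emph{Step 2. Coverage.} The factor $\xi(h)>0$ cancels from the ratio defining $\kappa_\pi$, leaving $\pi[h,a]/\beta[h,a]$. The numerator is $0$ or $1$. When it is $1$, the denominator is $1$ if $a=s$ and $\epsilon$ if $a=r$. The latter case occurs at $(h_0,r)$, so $\kappa_\pi=1/\epsilon$. By \eqref{eq:dom}, $\Gamma(\mu,\pi;\beta)\le\kappa_\pi/w_\mu$, which is the last inequality in \eqref{eq:main}. The equality there is the definition of $w_\mu$.

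\emph{Step 3. Training divergence.} On a trajectory of positive probability, the ratio $P_\xi^\beta/P_\rho^\beta$ is a product with one factor $2\xi(e\mid h_\ell,r)<2$ for each modified pair visited. It is therefore less than $2^N$, and it equals $1$ unless the trajectory visits $(h_0,r)$. That visit has probability $\epsilon q(y)>0$ under $P_\xi^\beta$. Taking the expected logarithm gives
\begin{equation}
\KL(P_\xi^\beta\Vert P_\rho^\beta)<N\epsilon\,q(y)\le B\epsilon\,C_U\,w_\mu=\eta.\label{eq:kl}
\end{equation}

\emph{Step 4. Excess error.} Put $b_\ell=\xi(1\mid h_\ell,r)$. We have $\xi(h_0)=q(y)\le C_Uw_\mu$, while $\xi(h_\ell)\ge w_\mu$ for every $\ell$ by \eqref{eq:dom}. Hence
\[
\sum_{\ell<N}b_\ell
=\sum_{\ell<N}\frac{\xi(h_\ell)-\xi(h_{\ell+1})}{\xi(h_\ell)}
\le\frac{\xi(h_0)-\xi(h_N)}{w_\mu}\le C_U-1.
\]
At $(h_\ell,r)$ the true percept is $0$, so $\rho$ has squared error $1/2$ and $\xi$ has squared error $2b_\ell^2\le2b_\ell$. The two models agree at all other pairs. Since $N>B-1$ and $B\ge8C_U$,
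\begin{equation}
S_H^\pi(\mu,\rho)-S_H^\pi(\mu,\xi)
\ge\frac N2-2(C_U-1)
>\frac B2-2C_U
\ge\frac B4
=\frac{\kappa_\pi\eta}{4C_U\,w_\mu}.\label{eq:excess}
\end{equation}
Different words $y$ give different environments, which completes the proof.
\end{proof}

The model just constructed copies the conditionals of $\xi$ and may be incomputable. As in \citet[Corollary~2]{suwandi2026}, a rational table can replace it. Because \eqref{eq:kl} and \eqref{eq:excess} are strict, this needs no further estimate.

\begin{corollary}[Computable predictors]\label{cor:computable}
For each target in Theorem~\ref{thm:main}, $\rho$ can be chosen so that its conditionals are rational and computable from $(h,a)$, with the same horizon and the same bounds.
\end{corollary}
\begin{proof}
With $\mu$ and $H$ fixed, the left sides of \eqref{eq:kl} and \eqref{eq:excess} are continuous functions of the finitely many numbers $\rho(1\mid h,a)\in(0,1)$ used in the first $H$ rounds. Sufficiently close rational values preserve both strict inequalities. Store these values in a table, and predict a fair coin in later rounds.
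\end{proof}

\section{Scope and limitations}
\paragraph{What the coding theorem adds.}
The coding theorem gives $q(y)=O(w(y))$ for every $y\in\cC$. Lemma~\ref{lem:tail} gives it for infinitely many words and does not say which. The theorem asserts only that infinitely many targets exist, so nothing in its statement is lost. In both proofs $C_U$ is a machine constant independent of $\epsilon$, $\eta$, and the target, and we do not compare the two values.

\paragraph{The matching upper bound.}
The order in \eqref{eq:main} is sharp by a separate result, \citet[Theorem~1]{suwandi2026}, which we neither use nor claim to simplify. For completeness, we recall the argument. At each pair, $\norm{\mu-\rho}^2\le2\norm{\mu-\xi}^2+2\norm{\xi-\rho}^2$, and Pinsker's inequality bounds each squared norm on the right by $\ln2$ times the corresponding divergence. Sum with weights $d_\mu^\pi$, using $d_\mu^\pi\le\Gamma d_\xi^\beta$ in the second term. If $\kappa_\pi<\infty$ and $\KL(P_\xi^\beta\Vert P_\rho^\beta)\le\eta$, the chain rule, \eqref{eq:dom}, and $w_\mu\ge2^{-K(\mu)}$ give
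\[
S_H^\pi(\mu,\rho)
\le2\ln2\,\bigl(\KL(P_\mu^\pi\Vert P_\xi^\pi)+\Gamma\eta\bigr)
\le2\ln2\,\bigl(K(\mu)+\kappa_\pi\eta\,2^{K(\mu)}\bigr).
\]

\paragraph{Passive prediction.}
Deleting the actions and setting $\epsilon=1$ leaves Lemma~\ref{lem:tail} and Steps~1, 3, and~4 intact. The bound in Step~3 also holds at every larger horizon, since only $N$ conditionals are changed. As $K(\mu)\le\eta2^{K(\mu)}$ for all but finitely many targets, the same argument proves the lower bound $\Omega(K(\mu)+\eta2^{K(\mu)})$ of \citet[Theorem~3]{liteng2026}.

\section{Conclusion}
The joint-rarity lower bound needs one fact about computation: a run of the universal machine describes a codeword that records that run. This fact bounds each tail of the mixture probabilities by a constant times the corresponding tail of deterministic prior weights. Infinitely many environments therefore carry a constant share of the probability of their own prefix, and a block of fair-coin predictions after that prefix produces the multiplicative penalty.

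\end{document}
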